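# The Computational Advantage of Hybrid RL over Offline and Online RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid RL algorithms combine offline data with online interaction, and need only regression where offline algorithms use pessimism and online algorithms use optimism. We show that this advantage is inherent, and we identify its source. We study low-rank MDPs whose dynamics depend on the state through unknown features from an arbitrary Boolean class. For every class, hybrid RL is computationally equivalent to well-specified regression. Offline RL at any fixed horizon of at least two is equivalent to regression together with a second problem, *filtering*, a form of learning with abstention under distribution shift. The same equivalence holds, with polynomial dependence on the horizon, for hybrid RL from offline states alone. Filtering is also necessary for online RL, even with a simulator, and for hybrid RL when Bellman completeness is weakened to realizability. For conjunction features, hybrid RL therefore takes polynomial time, while each of the other four problems is as hard as learning DNF formulas.

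## 1 Introduction

An RL algorithm must deal with states on which its value estimates are unreliable. Online algorithms seek such states out, and offline algorithms avoid them. With general function approximation, both are usually done by optimizing over a confidence set, which can be much harder than fitting one function to data.

Hybrid RL promises a way around this step. Song et al. (2023) showed that fitted Q-iteration succeeds in many models once offline data covering a good policy is mixed with online data. Zhou, Sekhari, Song and Sun (2023) gave a hybrid actor-critic method that also uses only least squares. It succeeds under Bellman completeness and offline coverage, or under realizability and an exploratory reset distribution. Both papers argue that the hybrid setting is computationally easier than its two parts. That argument compares known algorithms, and leaves room for a better offline or online one. This paper addresses the underlying question:

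> **Is hybrid RL inherently easier than both offline and online RL, and which of its assumptions make it so?**

We answer it in terms of two supervised problems. The first is regression with a well-specified model. The second is filtering: given samples from a training and a test distribution, flag the test points that have a feature absent from the training distribution, while flagging few training points. The following holds for every feature class.

| Data available | Computational cost |
|---|---|
| Offline transitions and online episodes | Equivalent to regression |
| Offline transitions only, at any fixed horizon $H\ge2$ | Equivalent to regression plus filtering |
| Offline states and online episodes | Equivalent to regression plus filtering |
| Online episodes only, even with a simulator | At least filtering |
| Offline transitions and online episodes, with realizability in place of completeness | At least filtering |

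For conjunctions, regression is easy and filtering is as hard as learning DNF. Assuming that the latter is hard, the offline branch of the guarantee of Zhou et al. cannot be extended in polynomial time by dropping the online data, the offline data, or completeness. In particular, a distribution that makes RL easy when the learner can *reset* to it can leave RL hard when it only supplies *offline data*.

## 2 Related works

**Hybrid RL.** Xie et al. (2021b) showed that, in tabular MDPs, hybrid access gives no minimax statistical gain over the better of its two parts. The algorithmic direction of our Theorem 1 is a small modification of Song et al. (2023) and Zhou et al. (2023). Our main contributions are Theorems 2 and 3. Learning from offline states was studied by Song, Bagnell and Singh (2024).

**Computational complexity of RL.** Linear models admit efficient online and offline algorithms (Jin et al., 2020; Zanette et al., 2021; Zheng, 2026), so we consider nonlinear classes. Golowich, Moitra and Rohatgi (2024) constructed Block MDPs in which exploration is cryptographically harder than regression. Rohatgi and Foster (2025) introduced the search for minimal oracles and found one for reward-free exploration in Block MDPs. They also gave a low-rank family in which regression does not suffice, even with a simulator. These are the closest works, and our lock construction follows their idea of hiding progress behind indistinguishable observations. Their separations concern online exploration for particular classes. Our reductions apply to every class, and also cover offline and hybrid access.

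**Learning under distribution shift.** Filtering is the case of PQ learning (Goldwasser et al., 2020) in which all training labels are zero. Kalai and Kanade (2021) proved PQ learning equivalent to reliable learning, whose connection to DNF is due to Kalai, Kanade and Mansour (2012). To our knowledge, the equivalence of this problem with pessimism in RL is new.

## 3 Preliminaries

We consider episodic MDPs with states $\mathcal X=\{0,1\}^n$, $A\ge2$ actions, horizon $H$ and rewards in $[0,1]$. A policy $\pi$ has expected return $V^\pi$, action values $Q_h^\pi$ and occupancy measures $d_h^\pi$. We write $f(x,\pi)=\sum_a\pi(a|x)f(x,a)$.

For each $n$, let $\Phi$ be a family of subsets of $\mathcal X$ that contains $\emptyset$ and is closed under complement. Its value class is
$$\mathcal F=\{\alpha+\beta\mathbf 1_c:\ c\in\Phi,\ \alpha,\beta\in\mathbb R\}.$$

**Definition 1 ($\Phi$-MDP).** An MDP is a $\Phi$-MDP if, for each $(h,a)$, there is $c_{h,a}\in\Phi$ such that the law of the reward and next state after $(x,a)$ depends on $x$ only through whether $x\in c_{h,a}$. We call $c_{h,a}$ and its complement the *cells* of $(h,a)$.

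The cells and the laws are unknown. A $\Phi$-MDP has rank at most $2A$. It is Bellman complete, since the backup of any function under any action lies in $\mathcal F$.

**Access models.** Offline data comes from state-action distributions $\nu_1,\dots,\nu_H$. A comparator $\pi^e$ is *covered* if $d_h^{\pi^e}\le C\nu_h$ for all $h$, where $C$ is known. The learner must return $\hat\pi$ with $V^{\hat\pi}\ge V^{\pi^e}-\varepsilon$.

- An *offline* learner draws transitions $(x,a,r,x')$ with $(x,a)\sim\nu_h$.
- An *online* learner runs episodes and competes with the optimal policy. With a *simulator*, it may also continue from any state that it visited earlier.
- A *hybrid* learner has both offline and online access.
- A *state-only hybrid* learner runs episodes and sees only the state $x$ of each offline sample.

**Definition 2 (Regression).** Given samples $(x,y)\in\mathcal X\times\{0,1\}$ with $f(x)=\mathbb E[y|x]$ in $\mathcal F$, output $\hat f$ with $\mathbb E(\hat f-f)^2\le\varepsilon$. The law of $x$ is arbitrary.

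**Definition 3 (Filtering).** Given samples from arbitrary distributions $P$ and $Q$ on $\mathcal X$, output a set $R$ such that
$$P(R)\le\varepsilon,\qquad\text{and}\qquad Q(c\setminus R)\le\varepsilon\ \text{ for every }c\in\Phi\text{ with }P(c)=0.$$

**Efficiency.** A problem is *efficient* if randomized circuits of size polynomial in $n,1/\varepsilon,1/\delta$ (and $A,H,C$ for RL) solve it with probability $1-\delta$. Each sample or transition costs one gate. Outputs are represented by circuits, and a policy may be a mixture of Markov policies. We ignore the rounding of real numbers. Non-uniformity is needed only in Theorem 2(b)–(d). All other reductions preserve uniform polynomial time.

## 4 Algorithms

To *regress with accuracy $\kappa$* a target $Y\in[0,H]$ with $\mathbb E[Y|x]\in\mathcal F$, we apply regression to labels drawn from $\mathrm{Bernoulli}(Y/H)$ and rescale. This gives $\mathbb E|\hat f(x)-\mathbb E[Y|x]|\le\kappa$ at polynomial cost. Predictions at layer $h$ are clipped to $[0,H-h+1]$. Every call uses fresh samples.

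Algorithm 1 is an actor-critic method. The critic of Zhou et al. mixes Monte Carlo and bootstrapped targets, whose conditional means differ. We bootstrap on both data sources, so that every regression is exactly well specified.

> **Algorithm 1: Hybrid actor-critic**
>
> Set $T=\lceil2H^4\log A/\varepsilon^2\rceil$, $\eta=\sqrt{8\log A/T}/H$ and $\kappa=\varepsilon/(8HAC)$. Let $\pi^1$ be uniform. For $t=1,\dots,T$:
>
> 1. Set $f^t_{H+1}=0$. For $h=H,\dots,1$ and each $a$, obtain $f^t_h(\cdot,a)$ by regressing $r+f^t_{h+1}(x',\pi^t)$ with accuracy $\kappa$. To generate a sample, draw an offline transition and toss a fair coin. Use the transition if the coin shows heads and its action is $a$. Otherwise, run $\pi^t$ to layer $h$ and play $a$.
> 2. Set $\pi_h^{t+1}(a|x)\propto\pi_h^t(a|x)\exp(\eta f_h^t(x,a))$.
>
> Return the uniform mixture of $\pi^1,\dots,\pi^T$.

The other two algorithms use a filter. A filter with accuracy $\zeta$ also catches sets whose $P$-mass is positive but at most an inverse polynomial $\tau(\zeta)$ (Lemma 1). Algorithm 2 is pessimistic: it gives value zero to flagged states.

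> **Algorithm 2: Offline RL by filtering**
>
> Set $\eta=\varepsilon/(5H)$, $K=\lfloor H/\eta\rfloor+1$ and $D_1=C$. Define $\zeta_h=\eta/(3AKHD_h)$ and $D_{h+1}=1/(\zeta_h\tau(\zeta_h))$. Let $\omega_1$ be the state marginal of $\nu_1$, and let $\omega_{h+1}$ be the law of the next state in the data of layer $h$. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:
>
> 1. Let $g_h(x,a)=\mathbb E[r+\hat V_{h+1}(x')|x,a]$. For each $a$, find by regression $f_h(\cdot,a)$ with $\sum_x\nu_h(x,a)|f_h-g_h|(x,a)\le\eta/D_{h+1}$. Round $f_h$ down to a multiple of $\eta$, obtaining $\bar f_h$.
> 2. Split the pairs $(x,a)$ into at most $AK$ *buckets* according to $(a,\bar f_h(x,a))$. By sampling, discard every bucket of $\nu_h$-mass below $\zeta_h$ and keep every bucket of mass at least $2\zeta_h$.
> 3. For each kept bucket, filter with accuracy $\zeta_h$. Take $P$ to be the state law of $\nu_h$ conditioned on the bucket, and $Q=\omega_h$. A pair is *trusted* if its bucket is kept and its state is not flagged by that bucket's filter.
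> 4. Let $\hat Q_h$ equal $\bar f_h$ on trusted pairs and $0$ elsewhere. Set $\hat V_h=\max_a\hat Q_h(\cdot,a)$.
>
> Return the greedy policy of $\hat Q$.

Step 1 uses rejection sampling. An action too rare to supply enough samples satisfies the required bound with $f_h=0$.

Algorithm 3 is optimistic: it rewards flagged states. It calls PSDP (Bagnell et al., 2003) with roll-in distributions $\mu_1,\dots,\mu_k$. For $h=k,\dots,1$, PSDP regresses, for each $a$, the return obtained from $x\sim\mu_h$ by playing $a$ and then the policy already built. It then acts greedily at layer $h$.

> **Algorithm 3: State-only hybrid RL by filtering**
>
> Set $\eta=\varepsilon/(5H^2)$, $M=\lceil4A/\eta\rceil+1$, $\zeta=\eta/(4M^2C)$ and $\tau=\min\{\zeta,\tau(\zeta)\}$. PSDP uses accuracy $\kappa=\eta\tau/(4HA^2)$. Let $\mu_1$ be the initial distribution. For $h=2,\dots,H$, let $\lambda_h$ be the state law reached from $\mu_{h-1}$ by a uniform action, and repeat for $m=1,2,\dots$:
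>
> 1. Let $P=\lambda_h$ if $m=1$. Otherwise let $P$ be the equal mixture of $\lambda_h$ and the average state law of $\pi_1,\dots,\pi_{m-1}$ at layer $h$.
> 2. Filter with accuracy $\zeta$, taking $Q$ to be the state marginal of $\nu_h$. Call the result $R_m$.
> 3. Run PSDP with $\mu_1,\dots,\mu_{h-1}$ and reward $\mathbf 1\{x_h\in R_m\}$, obtaining $\pi_m$.
> 4. Estimate $d_h^{\pi_m}(R_m)$ within $\eta/2$. If the estimate is at most $3\eta/2$, set $\mu_h=P$ and move to the next layer.
>
> Return the output of PSDP with $\mu_1,\dots,\mu_H$ and the true rewards.

## 5 Theoretical Analysis

The three theorems below hold for every class $\Phi$. Proofs are in the appendix.

**Theorem 1 (Hybrid RL is regression).** *Hybrid RL in $\Phi$-MDPs is efficient if and only if regression is efficient.*

To examine the role of completeness, we also consider the condition under which policy gradient methods are usually analyzed.

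**Definition 4 (Realizable MDP).** An MDP is *realizable* if $Q_h^\pi(\cdot,a)\in\mathcal F$ for all $\pi,h,a$. Here episodes may end early, and states may carry extra bits that $\mathcal F$ ignores. These bits count towards the input length.

**Theorem 2 (Filtering is necessary).** *Filtering is efficient if any one of the following is efficient:*

- *(a) offline RL in $\Phi$-MDPs with $H=A=C=2$;*
- *(b) online RL in $\Phi$-MDPs, even with a simulator;*
- *(c) state-only hybrid RL in $\Phi$-MDPs;*
- *(d) hybrid RL in realizable MDPs.*

*This remains true if the data is promised to cover an optimal policy in (a), and every policy in (c) and (d).*

**Theorem 3 (Exact characterizations).** *The following are equivalent:*

- *(i) regression and filtering are both efficient;*
- *(ii) offline RL in $\Phi$-MDPs is efficient for $H=2$;*
- *(iii) offline RL in $\Phi$-MDPs is efficient for every fixed $H$;*
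- *(iv) state-only hybrid RL in $\Phi$-MDPs is efficient.*

In (iii), the degree of the polynomial may depend on $H$. In (iv), the dependence on $H$ is polynomial.

At a fixed horizon $H\ge2$, online interaction thus turns an intractable offline problem into a tractable one exactly when regression is easy and filtering is hard. An offline learner must recognize when its policy leaves the data. A hybrid learner can instead collect labels wherever its policy goes.

### 5.1 A separation for conjunctions

**Assumption 1.** Polynomial-size DNF formulas are not PAC learnable by polynomial-size circuits.

Daniely and Vardi (2021) derive the hardness of learning DNF from local pseudorandom generators with polynomial stretch. Their reduction gives Assumption 1 when the generators are secure against circuits.

**Corollary 1.** *Let $\Phi$ consist of the conjunctions of literals and their complements. Then hybrid RL in $\Phi$-MDPs is solvable in polynomial time. Under Assumption 1, none of the problems (a)–(d) is efficient.*

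The obstacle is purely computational. Since $\log|\Phi|=O(n)$, problems (a)–(c) have polynomial sample complexity (Xie et al., 2021a; Jiang et al., 2017). The same is true of the instances used for (d), because their reachable part is a $\Phi$-MDP.

Part (d) also separates the two branches of the theorem of Zhou et al. If the learner could reset to $\nu$, natural policy gradient (Agarwal et al., 2021) would solve these instances using only well-specified regressions. Transitions from the same $\nu$, together with online episodes, do not suffice.

## 6 Conclusion

For $\Phi$-MDPs, offline transitions and online interaction together remove one specific computational task, filtering. The task returns if either data source is removed, if the offline data is reduced to states, or if completeness is weakened to realizability.

Three questions remain open. Our offline algorithm is polynomial only at a fixed horizon. For problems (b) and (d) we prove no matching upper bound. Finally, the hard instances for (b)–(d) use polynomially many actions and inverse-polynomial accuracy, and we do not know whether conjunctions remain hard with two actions and constant accuracy.

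## References

- Agarwal, Kakade, Lee, Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- Bagnell, Kakade, Ng, Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.
- Cesa-Bianchi, Lugosi. *Prediction, Learning, and Games*. 2006.
- Daniely, Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- Foster, Krishnamurthy, Simchi-Levi, Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- Goldwasser, Kalai, Kalai, Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
- Golowich, Moitra, Rohatgi. Exploration is harder than prediction. *FOCS*, 2024.
- Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
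- Jin, Yang, Wang, Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- Kakade, Kalai, Kanade, Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.
- Kalai, Kanade. Efficient learning with arbitrary covariate shift. *ALT*, 2021.
- Kalai, Kanade, Mansour. Reliable agnostic learning. *JCSS*, 2012.
- Mhammedi, Foster, Rakhlin. Representation learning with multi-step inverse kinematics. *ICML*, 2023.
- Reingold, Trevisan, Tulsiani, Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.
- Rohatgi, Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. *COLT*, 2025.
- Song, Bagnell, Singh. Hybrid reinforcement learning from offline observation alone. *ICML*, 2024.
- Song, Zhou, Sekhari, Bagnell, Krishnamurthy, Sun. Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*, 2023.
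- Xie, Cheng, Jiang, Mineiro, Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021a.
- Xie, Jiang, Wang, Xiong, Bai. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. *NeurIPS*, 2021b.
- Zanette, Wainwright, Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.
- Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.
- Zhou, Sekhari, Song, Sun. Offline data enhanced on-policy policy gradient with provable guarantees. arXiv:2311.08384, 2023.

## Appendix A: Supporting Technical Results

The analysis of each algorithm involves at most $\mathrm{poly}(A,H,1/\varepsilon)$ subroutine calls and failure events. We give each call a confidence parameter $\delta'=\delta/\mathrm{poly}(A,H,1/\varepsilon)$ and argue on the event that nothing fails.

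**Lemma 1 (Tolerance).** *Suppose a filter with accuracy $\zeta$ and confidence $\delta'$ draws at most $m\ge1$ samples from $P$, and put $\tau(\zeta)=\delta'/m$. For any fixed $c\in\Phi$ with $P(c)\le\tau(\zeta)$, its output satisfies $Q(c\setminus R)\le\zeta$ with probability at least $1-2\delta'$.*

*Proof.* Couple the run with a run on $P$ conditioned on the complement of $c$. The runs differ with probability at most $mP(c)\le\delta'$, and Definition 3 applies to $c$ in the second run. ∎

Call $(P,Q)$ *$\gamma$-separated* if some $c\in\Phi$ has $P(c)=0$ and $Q(c)\ge\gamma$. A circuit that reads two lists of $N$ points has *advantage*
$$\Pr[\text{accept on }(P^N,Q^N)]-\Pr[\text{accept on }(P^N,P^N)].$$
A *detector* is a randomized circuit of size $\mathrm{poly}(n,1/\gamma)$ whose advantage is at least some $\alpha\ge1/\mathrm{poly}(n,1/\gamma)$ on every $\gamma$-separated pair.

The next lemma is a boosting argument in the style of the dense model theorem (Reingold et al., 2008).

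**Lemma 2 (From detection to filtering).** *If detectors exist for all $n$ and $\gamma$, then filtering is efficient.*

*Proof.* Take the detector for $\gamma=\varepsilon/2$ and put $\beta=\alpha/(2N)$.

We first obtain a test on single points. Given a $\gamma$-separated pair $(P',Q')$, draw the detector's coins, its first list from $P'$, and a uniform index $i\le N$. Fill the second list from $Q'$ before position $i$ and from $P'$ after it. Let $g(x)\in\{0,1\}$ be the output with $x$ in position $i$. By telescoping, $\mathbb E[Q'(g)-P'(g)]\ge2\beta$. Hence $Q'(g)-P'(g)\ge\beta$ with probability at least $\beta$.

Now let $P,Q$ be the input of the filter. Put $B=4/\varepsilon$ and $\theta=\varepsilon\beta/4$. For $\rho:\mathcal X\to[0,1]$, define
$$\mathcal L(\rho)=\mathbb E_Q(1-\rho)^2+B\,\mathbb E_P\rho^2,\qquad G(g)=\mathbb E_Q[(1-\rho)g]-B\,\mathbb E_P[\rho g].$$
For $|g|\le1$,
$$\mathcal L(\rho+sg)\le\mathcal L(\rho)-2sG(g)+s^2(1+B),$$
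and clipping to $[0,1]$ does not increase $\mathcal L$. So if $G(g)\ge\theta/2$, the step $s=\theta/(2+2B)$ lowers $\mathcal L$ by at least $\theta^2/(4+4B)$.

Suppose that some $c\in\Phi$ with $P(c)=0$ has $\mathbb E_Q[(1-\rho)\mathbf 1_c]>\varepsilon/2$. We show how to find $g$ with $G(g)\ge\theta$. Let $m_Q=\mathbb E_Q(1-\rho)>\varepsilon/2$ and $m_P=B\,\mathbb E_P\rho$.

- If $|m_Q-m_P|\ge\theta$, one of the constants $\pm1$ works.
- Otherwise $m_P>\varepsilon/4$. The distributions $P'\propto\rho P$ and $Q'\propto(1-\rho)Q$ can then be sampled efficiently by rejection, and they are $\varepsilon/2$-separated. With probability at least $\beta$, the test above satisfies $G(g)=m_QQ'(g)-m_PP'(g)\ge m_Q\beta-\theta\ge\theta$.

The filter starts from $\rho=0$, where $\mathcal L=1$. In each round it forms the two constants and polynomially many tests, abandoning any rejection sampling that takes too long. It estimates each $G(g)$ within $\theta/4$. It takes a step if some estimate is at least $3\theta/4$, and stops otherwise.

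With high probability, it stops within $(4+4B)/\theta^2$ steps, with $\mathcal L\le1$ and with no $c$ as above. The set $R=\{\rho\ge1/2\}$ then satisfies $P(R)\le4/B=\varepsilon$. Moreover, $Q(c\setminus R)\le2\mathbb E_Q[(1-\rho)\mathbf 1_c]\le\varepsilon$ whenever $P(c)=0$. ∎

The last lemma is the min-max argument familiar from the hard-core lemma (Impagliazzo, 1995).

**Lemma 3 (From average case to worst case).** *Let $s\ge2Nn$. Suppose that, for every finitely supported distribution over $\gamma$-separated pairs, some deterministic circuit of size at most $s$ has average advantage at least $\alpha$. Then a randomized circuit of size $\mathrm{poly}(s,1/\alpha)$ has advantage at least $\alpha/2$ on every such pair.*

*Proof.* There are finitely many circuits of size at most $s$. By the minimax theorem, some distribution over them has advantage at least $\alpha$ on every pair. Draw $O(s/\alpha^2)$ circuits from it. By Hoeffding's inequality and a union bound over the at most $2^s$ inputs, some such sample matches the acceptance probability within $\alpha/4$ on every input. Run a uniformly chosen member of this sample. ∎

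## Appendix B: Proof of Theorem 1

### B.1 Regression suffices

Every target in Algorithm 1 has its conditional mean in $\mathcal F$, by Definition 1. Put
$$\Delta_h^t(x,a)=\mathbb E[r+f^t_{h+1}(x',\pi^t)\mid x,a]-f_h^t(x,a).$$
The state law in the regression for $(h,a)$ dominates both $\nu_h(\cdot,a)/2$ and half the state law of $\pi^t$. Summing over actions gives
$$\mathbb E_{d_h^{\pi^e}}|\Delta_h^t|\le2AC\kappa,\qquad\mathbb E_{d_h^{\pi^t}}|\Delta_h^t|\le2A\kappa.$$
For any policy $\pi$, telescoping gives
$$V^\pi-\mathbb Ef_1^t(x_1,\pi^t)=\sum_h\mathbb E_{d_h^\pi}\big[\Delta_h^t(x,a)+f_h^t(x,a)-f_h^t(x,\pi^t)\big].$$
Subtracting this identity for $\pi^t$ from the one for $\pi^e$,
$$V^{\pi^e}-V^{\pi^t}\le4HAC\kappa+\sum_h\mathbb E_{d_h^{\pi^e}}\big[f_h^t(x,a)-f_h^t(x,\pi^t)\big].$$
At each $(h,x)$, the policy update is exponential weights with payoffs in $[0,H]$. Its regret is at most $H\sqrt{T\log A/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The average suboptimality is therefore at most
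$$4HAC\kappa+H^2\sqrt{\log A/(2T)}\le\varepsilon.$$
The algorithm makes $THA$ regression calls, and each policy is evaluated from their outputs in polynomial time. ∎

### B.2 Regression is necessary

Given a regression instance, form a one-step MDP with initial state $x$, actions $\{0,1/k,\dots,1\}$ and reward $1-(a-y)^2$. The law of the binary label $y$ depends on $x$ only through one set of $\Phi$, so this is a $\Phi$-MDP. One labeled example simulates an episode, an offline state, or an offline transition with a uniform action. This data covers every policy with $C=k+1$.

The value of a policy is a constant minus $\mathbb E(a-f(x))^2$. Let $\hat f(x)$ be the mean action of an $\varepsilon$-optimal policy. By Jensen's inequality,
$$\mathbb E(\hat f-f)^2\le\varepsilon+1/(4k^2).$$
Taking $k=\lceil\varepsilon^{-1/2}\rceil$ and rescaling $\varepsilon$ solves regression. The same argument applies to offline and state-only hybrid learners, after padding with zero-reward layers if needed. ∎

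## Appendix C: Proof of Theorem 2

By Lemma 2, it suffices to build a detector in each case. We run all learners with $\delta=1/10$.

### C.1 Offline RL

Let $(P,Q)$ be $\gamma$-separated by $c$, and choose $b\in\{0,1\}$ uniformly. From a fixed initial state, action $b$ leads to a state drawn from $P$, and the other action leads to a state drawn from $Q$. The only reward is $1-\mathbf 1_c(x)$, at the second layer. This is a $\Phi$-MDP.

Let $\nu_1$ choose a uniform action. Let $\nu_2$ draw its state from $P$ and its action uniformly. An optimal policy is then covered with $C=2$. All rewards in the data from $\nu_2$ equal $1$, so the data can be generated without knowing $c$.

The detector generates this data, using its second list wherever $Q$ is required and its first list elsewhere. It runs the learner with $\varepsilon=\gamma/4$, samples the first action of the returned policy, and accepts if that action is $b$.

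The wrong action loses at least $\gamma$. So if the second list comes from $Q$, the detector accepts with probability at least $\frac9{10}\cdot\frac34$. If it comes from $P$, the data is independent of $b$, and the detector accepts with probability at most $1/2$. The advantage exceeds $1/6$, which proves (a).

### C.2 A combination lock

Take $\gamma$-separated pairs $(P_h,Q_h)$ with witnesses $c_h$ for $h=1,\dots,L+1$, and a key $u\in[A]^L$. The lock is the following $\Phi$-MDP.

- The initial state is drawn from $Q_1$.
- At a layer $h\le L$, the reward is zero. The next state is drawn from $Q_{h+1}$ if $x\in c_h$ and $a=u_h$, and from $P_{h+1}$ otherwise.
- At layer $L+1$, the reward is Bernoulli with mean $v(x)=\frac14+\frac12\mathbf 1_{c_{L+1}}(x)$, and the episode ends.

Since $P_h(c_h)=0$, a trajectory can end in $c_{L+1}$ only if it plays the whole key. Playing the key is optimal, and it ends in $c_{L+1}$ with probability at least $\gamma^{L+1}$.

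Let $\nu_h$ draw its state from $(P_h+Q_h)/2$ and its action uniformly. The state law of any policy at layer $h$ is a mixture of $P_h$ and $Q_h$, so every policy is covered with $C=2A$. We use this instance for (b) and (c).

### C.3 Hiding the reward from the offline data

For (d), the offline data must not reveal $c_{L+1}$ through its rewards. We adapt the over-coverage idea of Foster et al. (2022).

States at layer $L+1$ now carry a tag $(i,j)\in\{0,1\}^A\times\mathbb Z_4$. Fix a function $\sigma:\{0,1\}^A\to\mathbb Z_4$. Every transition into this layer attaches the tag $(i,\sigma(i))$ with $i$ uniform, and states with $j=\sigma(i)$ behave as before. The remaining states are unreachable, and behave as follows.

- With probability $1/3$, the episode ends with a reward drawn from $\mathrm{Bernoulli}(1-v(x))$.
- With probability $2/3$, the reward is zero and the process moves to $x$ at layer $L+2$. There it receives $\mathbf 1_{c_{L+1}}(x)$ and ends.

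The value of an unreachable state is
$$\tfrac13(1-v(x))+\tfrac23\mathbf 1_{c_{L+1}}(x)=v(x).$$
Values therefore ignore the tag, and the MDP is realizable at all states.

Let $\nu_{L+1}$ use a uniform tag. No policy reaches layer $L+2$, so $\nu_{L+2}$ can be supported on the terminal state. Every policy is covered with $C=8A$.

Now draw $\sigma$ uniformly. Among $N$ observed tags, the strings $i$ are distinct except with probability $N^22^{-A}$. Up to this error in total variation, we may give each tag a fresh value $\sigma(i)$. All observed tags are then uniform, and each offline state at layer $L+1$ is reachable with probability $1/4$, independently of its tag and of everything else.

Such a state thus pays $\mathrm{Bernoulli}(v)$ with probability $1/4$, pays $\mathrm{Bernoulli}(1-v)$ with probability $1/4$, and moves on otherwise. The learner observes the following law, which does not involve $c_{L+1}$:

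> $(\ast)$ With probability $1/2$, the episode ends with a fair coin as its reward. Otherwise it moves to $x$ with reward zero.

### C.4 The reduction

**Parameters.** Suppose the learner has size at most $(n'AHC/\varepsilon)^k$, where $n'$ is the length of a state and $k$ is a constant integer. Set
$$L=3k+1,\qquad\varepsilon=\gamma^{L+1}/4,\qquad M=\lceil6\gamma^{-L-1}\rceil.$$
We have $n'\le n+A+2$, $H\le L+2$ and $C\le8A$. So the learner, followed by $M$ runs of its output policy, observes at most $N=A^{3k}p$ states, where $p=\mathrm{poly}(n,1/\gamma)$ does not depend on $A$. Choose $A=\max\{10p,A_0\}$ for a large enough constant $A_0$. Then
$$N/A^L\le1/10,\qquad N^22^{-A}\le1/10.$$

**The real experiment.** Fix a finitely supported distribution $\mathcal D$ over $\gamma$-separated pairs, with a witness for each pair. Draw the $L+1$ pairs of the lock independently from $\mathcal D$, and draw the key uniformly. Run the learner, and then run its output policy $M$ times. Let $E$ be the event that some online trajectory plays the whole key. This includes trajectories assembled through simulator calls.

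An $\varepsilon$-optimal policy ends in $c_{L+1}$ with probability at least $\gamma^{L+1}-2\varepsilon=\gamma^{L+1}/2$. Hence
$$\Pr(E)\ge0.9\,(1-e^{-3})>0.85.$$

**Intermediate experiments.** For $j=0,\dots,L+1$, define $G_j$ by making three changes.

1. Online rewards at layer $L+1$ are drawn from $\mathrm{Bernoulli}(1/4)$.
2. In case (d), all tags are uniform, and offline transitions at layer $L+1$ follow $(\ast)$.
3. For every $h>j$, each draw from $Q_h$, online or offline, is replaced by a draw from $P_h$.

Until $E$ occurs, no online state at layer $L+1$ lies in $c_{L+1}$. So the first change does not affect $\Pr(E)$. The second affects it by at most $1/10$. Thus $\Pr_{G_{L+1}}(E)\ge0.75$.

In $G_0$, everything the learner sees is independent of the key. At most $N$ action sequences are tried, so $\Pr_{G_0}(E)\le N/A^L\le1/10$. Consequently, some $j\ge1$ satisfies
$$\Pr\nolimits_{G_j}(E)-\Pr\nolimits_{G_{j-1}}(E)\ge\frac1{2(L+1)}.$$

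**The detector.** Neither $G_j$ nor $G_{j-1}$ uses $c_j$. For $j\le L$, all successors of layer $j$ are drawn from $P_{j+1}$. For $j=L+1$, the first two changes removed $c_j$. The two experiments differ only in whether certain draws come from $Q_j$ or from $P_j$.

Both experiments can therefore be run from two lists for the pair $(P_j,Q_j)$, together with the following side information:

- the key and all random coins;
- $N$ samples from each $P_h$ and $Q_h$ with $h\ne j$, labeled by membership in $c_h$.

The side information is independent of $(P_j,Q_j)$ and of the two lists. By averaging, it can be fixed without reducing the gap. Accepting when $E$ occurs then defines a deterministic circuit with average advantage at least $1/(2L+2)$ under $\mathcal D$. Its size is at most a polynomial in $n$ and $1/\gamma$ that does not depend on $\mathcal D$. Lemma 3 yields a detector, which proves (b)–(d). ∎

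## Appendix D: Proof of Theorem 3

Statement (iii) implies (ii). Each of (ii) and (iv) implies (i), by Appendix B.2 and Theorem 2. It remains to derive (iii) and (iv) from (i).

### D.1 Analysis of Algorithm 2

Each $D_{h+1}$ is polynomial in $D_h$ and the problem parameters, so the algorithm is efficient for fixed $H$. Note also that $D_h\ge C$ for all $h$.

**The estimate is not much below the comparator's value.** Discarded buckets have total $\nu_h$-mass at most $2AK\zeta_h$, and flagged pairs have mass at most $\zeta_h$. So $\pi^e$ plays an untrusted pair at layer $h$ with probability at most $3AKC\zeta_h\le\eta/H$. Pointwise,
$$g_h-\hat Q_h\le H\,\mathbf 1\{\text{untrusted}\}+|g_h-f_h|+\eta.$$
The regression errors of the $A$ actions contribute at most $AC\eta/D_{h+1}\le\eta$ under $d_h^{\pi^e}$, because $D_{h+1}\ge1/\zeta_h\ge AC$. Using $\hat V_h(x)\ge\hat Q_h(x,a)$ and telescoping,
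$$V^{\pi^e}-\mathbb E\hat V_1(x_1)\le\sum_h\mathbb E_{d_h^{\pi^e}}[g_h-\hat Q_h]\le3H\eta.\tag{1}$$

**The estimate is not much above the learner's value.** The two cells of $(h,a)$ split each kept bucket into two *pieces*. Call a piece *heavy* if its conditional probability within the bucket exceeds $\tau(\zeta_h)$. Call a trusted pair *good* if its piece is heavy, and *bad* otherwise. By Lemma 1,
$$\omega_h\{x:(x,a)\text{ is bad for some }a\}\le2AK\zeta_h.\tag{2}$$

A heavy piece has $\nu_h$-mass at least $\zeta_h\tau(\zeta_h)=1/D_{h+1}$. This has two consequences for a good pair.

1. The average of $|f_h-g_h|$ over its piece is at most $\eta$. Both $\bar f_h$ and $g_h$ are constant on the piece, and $\bar f_h\le f_h$. Hence $\hat Q_h\le g_h+\eta$ at the pair.
2. All pairs in its piece have the same next-state law, so that law is at most $D_{h+1}\omega_{h+1}$.

Run $\hat\pi$, and stop it when it first selects a pair that is not good. Among runs not stopped earlier, the state law at layer $h$ is at most $D_h\omega_h$. This follows from coverage for $h=1$, and from the second consequence for $h>1$.

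At a good pair, $\hat V_h(x)\le\mathbb E[r+\hat V_{h+1}(x')|x,a]+\eta$. At an untrusted pair, $\hat V_h(x)=0$, since $\hat\pi$ is greedy. At a bad pair, $\hat V_h(x)\le H$. By (2), the run stops at a bad pair of layer $h$ with probability at most $2AK\zeta_hD_h\le\eta/H$. Since rewards are nonnegative,
$$\mathbb E\hat V_1(x_1)\le V^{\hat\pi}+2H\eta.$$
Together with (1), this gives $V^{\pi^e}-V^{\hat\pi}\le5H\eta=\varepsilon$. ∎

### D.2 Analysis of Algorithm 3

Call a pair $(x,a)$ at layer $h$ *known* if the cell of $(h,a)$ containing $x$ has $\mu_h$-mass above $\tau$. Let $\bar d_h$ be the occupancy measure of $\pi^e$ restricted to trajectories whose earlier pairs are all known. Truncating the comparator in this way follows Mhammedi et al. (2023).

**Guarantee of PSDP.** Since $\mu_{h+1}\ge\lambda_{h+1}/2$, the next-state law of a known pair is at most $(2A/\tau)\mu_{h+1}$. Hence the state marginal of $\bar d_h$ is at most $(2A/\tau)\mu_h$ for every $h$.

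Let $\hat\pi$ be the output of PSDP on $k$ layers. Its regressions are well specified by Definition 1. Let $\pi'$ follow $\pi^e$ until it is about to play an unknown pair, and follow $\hat\pi$ from then on. The difference $V^{\pi'}-V^{\hat\pi}$ is the expected sum of the advantages of $\hat\pi$ along $\pi'$.

These advantages vanish after the switch. Before it, each is at most twice the sum of the $A$ regression errors at the current state. Thus
$$V^{\pi'}-V^{\hat\pi}\le H\cdot\frac{2A}\tau\cdot2A\kappa=\eta.$$
Since rewards are nonnegative,
$$V^{\hat\pi}\ge\mathbb E^{\pi^e}\big[\text{return}\cdot\mathbf 1\{\text{the first $k$ pairs are known}\}\big]-\eta.\tag{3}$$

**The loop stops within $M$ rounds.** Suppose that it does not. Then $d_h^{\pi_i}(R_i)\ge\eta$ for all $i\le M$. For $i<j\le M$, the distribution $P$ of round $j$ gives $\pi_i$ weight at least $1/(2M)$. Since $P(R_j)\le\zeta$, we get $d_h^{\pi_i}(R_j)\le2M\zeta$.

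The sets $R_i'=R_i\setminus\bigcup_{i<j\le M}R_j$ are disjoint, and
$$d_h^{\pi_i}(R_i')\ge\eta-2M^2\zeta\ge\eta/2.$$
Every state law at layer $h$ is dominated by the sum of the $2A$ next-state laws of layer $h-1$. Hence $M\eta/2\le2A$, which contradicts the choice of $M$.

**The comparator rarely plays unknown pairs.** Suppose the loop at layer $h$ stops with the set $R_m$. Then $d_h^{\pi_m}(R_m)\le2\eta$, so (3) gives $\bar d_h(R_m)\le3\eta$.

By Lemma 1, each of the at most $2A$ cells of $\mu_h$-mass at most $\tau$ has $\nu_h$-mass at most $\zeta$ outside $R_m$. Therefore
$$\bar d_h(\text{unknown pairs})\le3\eta+2AC\zeta\le4\eta.$$
At layer $1$, this mass is at most $2A\tau\le\eta$.

So $\pi^e$ ever plays an unknown pair with probability at most $4H\eta$. Applying (3) to the true rewards gives
$$V^{\hat\pi}\ge V^{\pi^e}-4H^2\eta-\eta\ge V^{\pi^e}-\varepsilon.$$
No parameter depends on the layer, so the cost is polynomial in $H$ as well. ∎

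## Appendix E: Proof of Corollary 1

**Regression is easy.** We use the following result of Kakade et al. (2011). Suppose that $\|z\|\le1$, $y\in[0,1]$ and $\mathbb E[y|z]=\psi(\langle w,z\rangle)$, where $\|w\|\le W$ and $\psi$ is an unknown nondecreasing $1$-Lipschitz function with values in $[0,1]$. Then, for any law of $z$, the conditional mean can be learned to squared error $\varepsilon$ in time polynomial in the dimension, $W$, $1/\varepsilon$ and $\log(1/\delta)$.

Let $c$ be a conjunction, and let $\ell(x)$ be one minus the number of its literals that $x$ falsifies. Then $\ell$ is affine with coefficients of size $O(n)$, and $\mathbf 1_c=\mathrm{clip}_{[0,1]}(\ell)$. Every $[0,1]$-valued member of $\mathcal F$ is thus a nondecreasing $1$-Lipschitz function of $\ell$ or of $-\ell$. The result applies with $z=(x,1)/\sqrt{n+1}$ and $W=\mathrm{poly}(n)$. Algorithm 1 therefore runs in polynomial time.

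**Filtering learns DNF.** Consider a DNF with $s$ terms. If either label has probability $O(\varepsilon)$, a constant hypothesis suffices. Otherwise, let $P$ and $Q$ be the laws of the negative and the positive examples, and filter with accuracy $\varepsilon/s$.

Every term has $P$-mass zero, and the terms cover the support of $Q$. Hence $P(R)\le\varepsilon$ and $Q(\mathcal X\setminus R)\le\varepsilon$, so the hypothesis $\mathbf 1_R$ has error at most $\varepsilon$. Under Assumption 1, filtering is therefore not efficient, and Theorem 2 rules out (a)–(d). ∎
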